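\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathpazo,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\uV}{\underline{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[The minimax equality for controlled G-SDEs]{On the Critical Horizon for the Minimax Equality in Relaxed Control Driven by G-Brownian Motion}
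\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the infimum over relaxed controls and the supremum over priors can be interchanged. We consider smooth periodic problems with additive $G$-Brownian noise, quadratic control cost and a small volatility uncertainty $\ep$. Under nondegeneracy assumptions, the critical horizon is asymptotic to $\log(1/\ep)/\Lambda(2)$, where $\Lambda$ is the moment Lyapunov function of the optimal flow without uncertainty. Before it there is a saddle point. After it, one coin toss between two strict controls does better than every relaxed control, and we compute the exponent of the gap in $\ep$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper is concerned with the relation between a control problem under model uncertainty and the classical problems from which it is built. A decision maker who does not know the volatility of the noise minimizes the largest expected cost over a family of models. It is tempting to think that she is simply solving the classical problem for the least favourable of these models. We show, for a standard class of problems, that this is true up to a certain horizon and false beyond it.

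Volatility uncertainty is described by the $G$-expectation of Peng \cite{Peng}, which is an upper expectation over a weakly compact family $\cP$ of priors \cite{DHP}. In this framework Redjil and Choutri \cite{RC} introduce a class $\cR$ of relaxed controls, containing the class $\U$ of strict controls, and study the minimization of $\sup_{\PP\in\cP}J^{\PP}(\mu)$, where $J^\PP$ is the expected cost under $\PP$. Their argument for the existence of a minimizer solves the problem under each prior and then takes the supremum over the priors. It thus brings together the two numbers
\begin{equation}\label{values}
V:=\inf_{\mu\in\cR}\sup_{\PP\in\cP}J^{\PP}(\mu)\ \ge\ \uV:=\sup_{\PP\in\cP}\inf_{\mu\in\cR}J^{\PP}(\mu).
\end{equation}
We ask whether they are equal and, if not, how far apart they are. We also consider
\begin{equation}\label{coin}
V_2:=\inf_{u,u'\in\U}\ \sup_{\PP\in\cP}\ \tfrac12\big(J^\PP(u)+J^\PP(u')\big)\ \ge\ \uV,
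\end{equation}
the value for a controller who tosses one private coin at time $0$. Such a coin is not a relaxed control. The relaxed control $\frac12(\delta_u+\delta_{u'})$ produces one trajectory, whereas the coin produces two, and the same volatility has to serve for both.

Minimax theorems under volatility uncertainty are known for concave utility maximization \cite{DK,MPZ} and for optimal stopping \cite{NZ}. For controlled $G$-SDEs, Hu and Ji \cite{HJ} find a worst-case prior under which the optimal control satisfies the first order condition, and they prove sufficiency under convexity. Small uncertainty is studied to first order, for convex problems on a fixed horizon, in \cite{BNP}. The role of the information available to nature is discussed in \cite{Sirbu,CS}, and the idea that a coin can hedge ambiguity goes back to Raiffa \cite{Raiffa}. We know of no earlier result which locates the breakdown of equality in \eqref{values} for $G$-SDEs or gives the size of the gap.

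We treat the problem
\[
dx=(b(x)+u)\,dt+dB_t,\qquad J^\PP(u)=\E^\PP\Big[\int_0^T\big(f(x)+\tfrac12|u|^2\big)dt+h(x(T))\Big],
\]
where $b,f,h$ are smooth and periodic on $\R^d$, the action set is a large ball, and the covariance of $B$ lies within $\ep$ of the identity. No convexity in $x$ is assumed. Let $\Lambda(p)$ be the exponential growth rate of the $p$-th moment of the derivative of the stationary optimal flow for $\ep=0$, and let $\Lambda^+=\max(\Lambda,0)$. Our main result is Theorem \ref{main}. Under two nondegeneracy assumptions we have $\Lambda(2)>0$, and for $T=\tau\log(1/\ep)$ and $\ep\to0$ the following holds. If $\tau\Lambda(2)<1$, there is a saddle point and $V=\uV$. If $\tau\Lambda(2)>1$, then both $V-\uV$ and $V-V_2$ are equal to $\ep^{\kappa(\tau)+o(1)}$, where
\begin{equation}\label{kappa}
\kappa(\tau):=\sup_{0\le p<2}\frac{2\,(1-\tau\Lambda^+(p))}{2-p}.
\end{equation}
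If moreover the optimal drift has no extra periods, then for $T\gg\log(1/\ep)$ the gap $V-\uV$ is $T\ep^{2/(2-p_*)+o(1)}$, where $p_*\in[0,1]$ is the largest zero of $\Lambda$. In dimension one this is $T\ep^{2+o(1)}$. All the assumptions hold for $d=1$, $b=0$ and $f(x)=\cos2\pi x$. We do not treat the case $\tau\Lambda(2)=1$.

The mechanism is as follows. A prior can make the volatility depend on the noise, but not on the outcome of the coin. A push of size $\delta$ costs the controller $\delta^2$. With small probability the flow amplifies it to order one. No single volatility is then worst for both trajectories, and the controller gains an amount of order $\ep$.

Section 2 fixes the framework. In Section 3 we prove estimates on the separation of trajectories which hold under all priors. Section 4 contains the main theorem and its proof.

\section{Preliminaries}

Periodic means $\Z^d$-periodic, and $\TT^d=\R^d/\Z^d$. We write $|\cdot|$ for the Euclidean and Frobenius norms, $A:A'$ for the Frobenius product and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ may depend on the data and on fixed parameters such as $p,\eta,\tau$. They never depend on $\ep$, $T$, the initial state, the prior or the control.

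\subsection{G-expectation and its priors}
Let $\Omega=\{\omega\in C([0,T];\R^d):\omega(0)=0\}$, with canonical process $B$ and raw filtration $(\F^B_t)$. For $0<\ep\le\frac12$ put
\[
G(A)=\tfrac12\tr A+\tfrac\ep2|A|.
\]
Let $\cP$ be the set of laws under which $B$ is a martingale with
\[
d\langle B\rangle_t=(I+\ep\alpha_t)\,dt,\qquad |\alpha_t|\le1 .
\]
This set is weakly compact and represents the $G$-expectation \cite{DHP,DNS}. For $d=1$ it corresponds to the variance interval $[1-\ep,1+\ep]$.

When a prior $\PP$ is fixed, $\E$ denotes its expectation and $(\F_t)$ the usual $\PP$-augmentation of $(\F^B_t)$. The process $W=\int_0^\cdot(I+\ep\alpha_t)^{-1/2}dB_t$ is an $(\F_t)$-Brownian motion. By Doob's inequality,
\begin{equation}\label{BW}
\E\Big[\sup_{0\le t\le n}|(B-W)_{s+t}-(B-W)_s|\ \Big|\ \F_s\Big]\le2\ep\sqrt n .
\end{equation}

\subsection{Relaxed controls}
As in \cite{RC}, the universal filtration is $\bigcap_{\PP\in\cP}(\F_t^\PP\vee\mathcal N_\cP)$. Here $\F^\PP_t$ is the $\PP$-completion of $\F^B_{t+}$, and $\mathcal N_\cP$ consists of the polar sets, that is, the sets which are null under every prior. Given a compact action set $U$, a relaxed control $\mu\in\cR$ is a progressively measurable process for this filtration whose values are probability measures on $U$. A strict control $u\in\U$ is identified with $\delta_u$.

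We will use the deterministic chattering lemma \cite{Warga} in the following form.

\begin{lemma}\label{chat}
Let $F(z,y)$ be continuous, periodic in $z\in\R^d$ and uniformly Lipschitz in $y$. Let $\nu_t$ be a piecewise constant family of probability measures on $\TT^d$. On a bounded time interval, a solution of $\dot y=\int F(z,y)\nu_t(dz)$ is a uniform limit of solutions of $\dot y=F(\gamma_t,y)$ with the same initial value, where the paths $\gamma$ are continuous and have any prescribed endpoints.
\end{lemma}

The usual statement gives step functions $\gamma$. They can be made continuous, with given endpoints, by a change on a set of small measure.

\subsection{The problem without uncertainty}
Let $b:\R^d\to\R^d$ and $f,h:\R^d\to\R$ be smooth and periodic. Write the positive eigenfunction of $\frac12\Delta+b\cdot\nabla-f$ on $\TT^d$ as $e^{-\psi}$. Then, for a constant $\lambda_0$,
\begin{equation}\label{erg}
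\tfrac12\Delta\psi+b\cdot\nabla\psi-\tfrac12|\nabla\psi|^2+f=\lambda_0 .
\end{equation}
The stationary optimal drift is $\beta:=b-\nabla\psi$. Let $Q_t$ be the semigroup generated by $\frac12\Delta+\beta\cdot\nabla$. By the Cole--Hopf transformation, $v^0(t,\cdot):=\psi+\lambda_0(T-t)-\log Q_{T-t}e^{\psi-h}$ solves
\[
\partial_tv^0+\tfrac12\Delta v^0+b\cdot\nabla v^0-\tfrac12|\nabla v^0|^2+f=0,\qquad v^0(T,\cdot)=h .
\]
Since the diffusion is elliptic and $\TT^d$ is compact, $Q_te^{\psi-h}$ converges exponentially fast in every $C^m$ to a positive constant. Hence
\begin{equation}\label{turnpike}
\|\nabla v^0(t,\cdot)-\nabla\psi\|_{C^m}\le C_me^{-c(T-t)},\qquad m\ge0 .
\end{equation}

\section{The moment Lyapunov function}

Throughout this section $\beta$ is a smooth periodic vector field which is \emph{irreducible}. By this we mean that $\beta$ is not constant, and that no subspace other than $\{0\}$ and $\R^d$ is invariant under all the matrices $D\beta(z)$. Put $K=\sup\|D\beta\|$. Let $\varphi_t$ be the flow of
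\[
d\varphi_t=\beta(\varphi_t)\,dt+dW_t,
\]
where $W$ is a standard Brownian motion under a probability $\bP$ with expectation $\bE$. For unit vectors $\theta$ we have $e^{-Kt}\le|D\varphi_t(x)\theta|\le e^{Kt}$. For $p\ge0$ and integers $n$ define
\[
M_n(p)=\sup_x\bE\|D\varphi_n(x)\|^p,\qquad \Lambda(p)=\lim_{n\to\infty}\frac1n\log M_n(p).
\]
The sequence $M_n(p)$ is submultiplicative, so the limit exists and $M_n(p)\ge e^{n\Lambda(p)}$. The function $\Lambda$ is convex and Lipschitz, and $\Lambda(0)=0$.

This function is classical \cite{Arnold}, and its link with the separation of nearby trajectories is due to Baxendale and Stroock \cite{BS}. We need versions of their estimates which assume only irreducibility and which survive a non-Markovian change of volatility, so we give the proofs.

\subsection{The flow without uncertainty}
Set
\[
\pi_n(R)=\int_{\TT^d}\bP\big(\|D\varphi_n(y)\|\ge R\big)\,dy .
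\]
The next lemma uses irreducibility in the way it is used for matrix products in \cite{Feng}.

\begin{lemma}\label{tail}
There is $c_0\in(0,\frac12)$ such that for all $x$, all unit vectors $\theta$, all $n\ge0$ and all $R>0$,
\[
\bP\big(|D\varphi_{n+1}(x)\theta|\ge2c_0R\big)\ge2c_0\,\pi_n(R).
\]
\end{lemma}

\begin{proof}
For a path $\gamma$ on $[0,1]$ let $A(\gamma)$ be the value at time $1$ of the solution of $\dot A=D\beta(\gamma_t)A$, $A(0)=I$. Let $x,y\in[0,1]^d$, let $\theta,\theta'$ be unit vectors, and let $\gamma$ be a Brownian bridge from $x$ to $y$. We claim that $|\theta'\cdot A(\gamma)\theta|$ has positive expectation.

If not, $\theta'\cdot A(\gamma)\theta$ vanishes for every continuous path from $x$ to $y$, because the bridge has full support. Apply Lemma \ref{chat} with Dirac masses followed by Lebesgue measure, and note that $\int D\beta\,dz=0$. We obtain
\[
\theta'\cdot e^{t_mD\beta(z_m)}\cdots e^{t_1D\beta(z_1)}\theta=0
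\]
for all $m\ge0$, all $z_i$ and all $t_i\ge0$ with $\sum t_i\le1$. Differentiating at $0$ shows that the invariant subspace generated by $\theta$ is orthogonal to $\theta'$. This contradicts irreducibility.

The expectation is continuous in $(x,y,\theta,\theta')$, and $\|A\|\le e^K$. By compactness, $|\theta'\cdot A(\gamma)\theta|\ge c$ with bridge probability at least $c$, uniformly in these parameters.

The law of $(\varphi_t(x))_{t\le1}$ has density $\mathcal E=\exp(\int_0^1\beta(\gamma)\cdot d\gamma-\frac12\int_0^1|\beta(\gamma)|^2dt)$ with respect to Wiener measure started at $x$. Given $\gamma_1=y$, the Wiener path is a Brownian motion plus the integral of the drift $(y-\gamma_t)/(1-t)$, and this integral has bounded expected variation. So the conditional expectation of $|\log\mathcal E|$ is at most $C$. By Markov's inequality, after decreasing $c$, the event $\{|\theta'\cdot A\theta|\ge c,\ \mathcal E\ge c\}$ has conditional probability at least $c$. Hence, for Borel sets $E\subset[0,1]^d$ and measurable unit vector fields $\theta'(\cdot)$,
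\begin{equation}\label{minor}
\bP\big(\varphi_1(x)\in E,\ |\theta'(\varphi_1(x))\cdot D\varphi_1(x)\theta|\ge c\big)\ge c\,\mathrm{Leb}(E).
\end{equation}

Now write $D\varphi_{n+1}(x)=\widetilde A(\varphi_1(x))D\varphi_1(x)$, where $\widetilde A$ is a copy of $D\varphi_n$ independent of $(W_t)_{t\le1}$. Condition on $\widetilde A$. Let $\theta'(y)$ be a top right singular vector of $\widetilde A(y)$, so that $|\widetilde A(y)\xi|\ge\|\widetilde A(y)\|\,|\theta'(y)\cdot\xi|$ for all $\xi$. Apply \eqref{minor} with $E=\{y\in[0,1]^d:\|\widetilde A(y)\|\ge R\}$ and take expectations.
\end{proof}

\begin{lemma}\label{shape}
For each $p>0$ we have, uniformly in $n$, $x$ and unit vectors $\theta$,
\begin{equation}\label{twosided}
ce^{n\Lambda(p)}\le\bE|D\varphi_n(x)\theta|^p\le Ce^{n\Lambda(p)} .
\end{equation}
There is $p_*\in[0,1]$ such that $\Lambda<0$ on $(0,p_*)$ and $\Lambda>0$ on $(p_*,\infty)$. In particular $\Lambda(2)>0$. If $d=1$, then $p_*=1$.
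\end{lemma}

\begin{proof}
Let $m_n=\int_{\TT^d}\bE\|D\varphi_n(y)\|^pdy$ and $\ell_n=\inf_{x,\theta}\bE|D\varphi_n(x)\theta|^p$. The law of $\varphi_1(x)$ on $\TT^d$ has a bounded density, so $M_{n+1}(p)\le Cm_n$. Lemma \ref{tail} gives $\ell_{n+1}\ge cm_n$. Thus $\ell_n\ge cM_n(p)$. The sequence $\ell_n$ is supermultiplicative, so $\ell_n\le e^{n\Lambda(p)}\le M_n(p)$. This proves \eqref{twosided}.

Since $\varphi_n(e_1)-\varphi_n(0)=e_1$, we have $\int_0^1\|D\varphi_n(te_1)\|dt\ge1$, with equality if $d=1$. So $\Lambda(1)\ge0$, and by \eqref{twosided} $\Lambda(1)=0$ if $d=1$. (This topological obstruction to moment stability is well known, see \cite{ER}.) By convexity, it remains to exclude that $\Lambda$ vanishes on an interval $[0,2p]$ with $p>0$.

We first show that for every $R$ there is $n$ with $\pi_n(R)>0$. For $k\in\Z^d\setminus\{0\}$ and $\vartheta\in\R$ consider the probability measure
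\begin{equation}\label{nu}
\nu_{k,\vartheta}(dz)=\big(1+\cos(2\pi k\cdot z+\vartheta)\big)dz .
\end{equation}
Integration by parts gives
\[
A_0:=\int D\beta\,d\nu_{k,\vartheta}=2\pi\Big(\int\beta(z)\sin(2\pi k\cdot z+\vartheta)\,dz\Big)k^{\top}.
\]
As $\beta$ is not constant, we can choose $k,\vartheta$ with $A_0\neq0$ and $\tr A_0\ge0$. Then $e^{nA_0}=I+A_0\int_0^ne^{t\tr A_0}dt$ is unbounded in $n$. The assertion follows from Lemma \ref{chat} and the full support of the law of $\varphi_\cdot(y)$.

Suppose now that $\Lambda=0$ on $[0,2p]$. Let $Y_n=D\varphi_n(x)\theta$ and $\sigma_M=\inf\{n:|Y_n|\ge M\}$. By \eqref{twosided} and the strong Markov property,
\begin{equation}\label{rare}
cM^p\,\bP(\sigma_M\le n)\le\bE|Y_n|^p\le C .
\end{equation}
By \eqref{twosided} for $p$ and $2p$ and the Paley--Zygmund inequality, there is $c_1>0$ with $\bP(|Y_n|\ge c_1)\ge c_1$ for all $n$. So, with probability at least $c_1$, we have $|Y_n|\ge c_1$ infinitely often. At each such time the conditional probability of $\{\sigma_M<\infty\}$ is at least a positive constant depending on $M$, by Lemma \ref{tail} and the preceding paragraph. L\'evy's zero-one law gives $\bP(\sigma_M<\infty)\ge c_1$ for every $M$. This contradicts \eqref{rare}.
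\end{proof}

The following lemma is needed only for the last part of Theorem \ref{main}.

\begin{lemma}\label{meet}
Assume that every period of $\beta$ lies in $\Z^d$, and let $r>0$. For all large $n$,
\[
\bP\big(\dist(\varphi_n(y)-\varphi_n(x),\Z^d)<r\big)>0\qquad\text{for all }x,y.
\]
\end{lemma}

\begin{proof}
If $\varphi_\cdot(x)$ follows the path $\gamma$, the difference $\xi=\varphi_\cdot(y)-\varphi_\cdot(x)$ solves $\dot\xi=\beta(\gamma_t+\xi)-\beta(\gamma_t)$. Averaging the right side against Lebesgue measure gives $0$. Averaging it against \eqref{nu} gives the vector field
\[
F_{k,\vartheta}(\xi)=\mathrm{Re}\big(e^{-i\vartheta}(e^{2\pi ik\cdot\xi}-1)\widehat\beta(k)\big),
\]
where $\widehat\beta(k)$ is the Fourier coefficient. This family of fields is symmetric and vanishes on $\Z^d$. At $\xi$ it spans the space $E_\xi$ generated by the real and imaginary parts of those $\widehat\beta(k)$ with $k\cdot\xi\notin\Z$.

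Consider an orbit of the group generated by the flows of these fields, lying outside $\Z^d$. Pick $\xi$ in it with $\dim E_\xi$ maximal. Then $E_\xi\ne\{0\}$, since $\xi$ is not a period. If $k$ is not orthogonal to $E_\xi$, a short move along one of the fields leads to a point $\xi'$ with $k\cdot\xi'\notin\Z$ and $E_{\xi'}\supset E_\xi$. By maximality, the real and imaginary parts of $\widehat\beta(k)$ lie in $E_\xi$. The Fourier series of $D\beta$ now shows that $E_\xi$ is invariant, so $E_\xi=\R^d$. The orbit therefore has an interior point, and so it is open.

It follows that these orbits are the connected components of $\R^d\setminus\Z^d$. Thus every $\xi$ can be steered into the open $r$-neighbourhood of $\Z^d$ and then held there. By compactness of $\TT^d$ the time needed is bounded. We conclude by Lemma \ref{chat} and the full support of the law of $\varphi_\cdot(x)$.
\end{proof}

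\subsection{The flow under an arbitrary prior}
Fix $\PP\in\cP$ and consider a system
\begin{equation}\label{pert}
dX_t=\widetilde\beta(t,\omega,X_t)\,dt+dB_t ,
\end{equation}
where $\widetilde\beta$ is progressively measurable, periodic in $x$ and bounded in $C^1$. Let $\Psi_{s,t}$ be its flow, which is defined path by path. We call the system \emph{$\rho$-close} on a time interval if $\ep\le\rho\le1$ and $\|\widetilde\beta(t,\omega,\cdot)-\beta\|_{C^1}\le\rho$ on that interval. Let $X,X'$ be two solutions started at time $s$ from $\F_s$-measurable points, and let $Z=X'-X$.

Drive $\varphi$ by $W_{s+\cdot}-W_s$, which is independent of $\F_s$. If the system is $\rho$-close on $[s,s+n]$, then for every $r\ge0$
\begin{multline}\label{compare}
\E\Big[\sup_{t\le n,\ |y-X_s|\le r}\big(|\Psi_{s,s+t}(y)-\varphi_t(X_s)|\\+\|D\Psi_{s,s+t}(y)-D\varphi_t(X_s)\|\big)\ \Big|\ \F_s\Big]\le C_n(r+\rho).
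\end{multline}
The bound for the first term follows from Gronwall's inequality and \eqref{BW}. The bound for the second follows from Gronwall's inequality and $\|D\widetilde\beta(\Psi)-D\beta(\varphi)\|\le\rho+C|\Psi-\varphi|$.

\begin{proposition}\label{robust}
In the following statements $n,r,\rho,q$ do not depend on $\PP$, $s$ or $\widetilde\beta$.
\begin{itemize}
\item[(a)] Let $p\in(0,2]$ and $\eta>0$. There are $n\ge1$ and $r>0$ such that, for a system which is $r$-close on $[s,s+n]$,
\[
\E\Big[\sup_{|y-X_s|\le r}\|D\Psi_{s,s+n}(y)\|^p\ \Big|\ \F_s\Big]\le e^{n(\Lambda(p)+\eta)} .
\]
\item[(b)] Let $p\in(0,1]$ and $\eta>0$. There are $n\ge1$ and $r,\rho>0$ such that, with $N(\xi)=\min(\dist(\xi,\Z^d),r)^p$ and $q=e^{n(\Lambda^+(p)+\eta)}$, a system which is $\rho$-close on $[s,s+n]$ satisfies
\[
\E[N(Z_{s+n})\mid\F_s]\le qN(Z_s).
\]
If $p<p_*$ and every period of $\beta$ lies in $\Z^d$, this can be achieved with some $q<1$.
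\item[(c)] Let $\pi_n(R)>0$. For all small $r>0$, a system which is $r$-close on $[s,s+n+1]$ satisfies
\[
\PP\big(|Z_{s+n+1}|\ge c_0R|Z_s|\ \big|\ \F_s\big)\ge c_0\pi_n(R)\quad\text{on }\{0<|Z_s|\le r\}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) Choose $n$ with $M_n(p)\le e^{n(\Lambda(p)+\eta/2)}$. All the derivatives are bounded by $e^{(K+1)n}$, so the claim follows from \eqref{compare} for small $r$.

(b) We use a truncated distance, as in \cite{HMS}. Take $n,r$ from (a) and $\rho=r$. By periodicity we may assume $|Z_s|=\dist(Z_s,\Z^d)$. On $\{|Z_s|\le r\}$ part (a) gives the factor $e^{n(\Lambda(p)+\eta)}$. On the complement $N(Z_s)$ is the maximum of $N$, which gives the factor $1$.

For the last assertion, take $\eta$ with $\Lambda(p)+\eta<0$. Then $N(Z)$ does not increase in conditional mean over a step of length $n$, and it contracts when $|Z_s|\le r$. By Lemma \ref{meet}, continuity and compactness, there is a multiple $n'$ of $n$ with
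\[
\sup_{x,y}\bE N(\varphi_{n'}(y)-\varphi_{n'}(x))<r^p .
\]
Apply \eqref{compare} with radius $0$ to $X$ and to $X'$. For small $\rho$ we obtain a contraction over time $n'$ also when $|Z_s|>r$. Replace $n$ by $n'$.

(c) We have $Z_{s+n+1}=\int_0^1D\Psi_{s,s+n+1}(X_s+tZ_s)Z_s\,dt$. By \eqref{compare} and Markov's inequality, for small $r$ this vector is within $c_0R|Z_s|$ of $D\varphi_{n+1}(X_s)Z_s$, except with conditional probability at most $c_0\pi_n(R)$. Now use Lemma \ref{tail}.
\end{proof}

\section{The minimax equality for G-relaxed controls}

For $\mu\in\cR$ consider the relaxed $G$-SDE
\begin{equation}\label{sde}
dx^\mu(t)=\int_U\big(b(x^\mu(t))+a\big)\mu_t(da)\,dt+dB_t,\qquad x^\mu(0)=x_0,
\end{equation}
and the performance functionals
\[
J^\PP(\mu)=\E^\PP\Big[\int_0^T\!\!\int_U\big(f(x^\mu(t))+\tfrac12|a|^2\big)\mu_t(da)\,dt+h(x^\mu(T))\Big].
\]
The values $V$, $\uV$ and $V_2$ are given by \eqref{values} and \eqref{coin}. From now on $\Lambda$ and $p_*$ refer to $\beta=b-\nabla\psi$.

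\medskip
{\bf Assumptions}
\begin{itemize}
\item[(H1)] The functions $b,f,h$ are smooth and periodic. The set $U$ is a fixed closed ball centred at $0$, of radius at least $1+\sup_{T,t,x}|\nabla v^0(t,x)|$. (This number is finite by \eqref{turnpike}.)
\item[(H2)] The vector field $\beta$ is irreducible.
\item[(H3)] The set $\{D^2\psi\ne0\}$ is dense, and there is no $\theta\neq0$ with $\theta\cdot\nabla\psi\equiv0$.
\item[(H4)] Every period of $\beta$ lies in $\Z^d$.
\end{itemize}

\begin{remark}
Let $b=0$. Suppose that $f$ is not constant on any open set, has no periods outside $\Z^d$, and is not of the form $f_1(\Pi x)+f_2(x-\Pi x)$ for an orthogonal projection $\Pi\ne0,I$. Then (H2)--(H4) hold. Indeed, a common invariant subspace of the symmetric matrices $D^2\psi(z)$ splits $\psi$ in this way, and $\theta\cdot\nabla\psi\equiv0$ makes $\R\theta$ such a subspace (or $\psi$ constant, if $d=1$). By \eqref{erg}, a splitting of $\psi$, a period of $\nabla\psi$, or an open set on which $D^2\psi=0$ would each contradict an assumption on $f$. Examples are $\cos2\pi x$ for $d=1$ and $\cos2\pi x_1+\cos2\pi x_2+\cos2\pi(x_1+x_2)$ for $d=2$. For $d=1$, the Feynman--Kac formula identifies $\Lambda(p)$ as the principal eigenvalue of $\frac12\partial_x^2+\beta\partial_x+p\beta'$ on the circle.
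\end{remark}

Put $L=\log(1/\ep)$. If $\tau\Lambda(2)>1$, the numerator in \eqref{kappa} is negative near $p=2$, so $1\le\kappa(\tau)<\infty$. By Lemma \ref{shape}, $\kappa(\tau)$ decreases to
\[
\kappa_\infty:=\frac2{2-p_*}\in[1,2]
\]
as $\tau\to\infty$, and $\kappa_\infty=2$ if $d=1$.

\begin{theorem}\label{main}
Assume (H1)--(H3) and let $\eta>0$.
\begin{itemize}
\item[(i)] Let $\tau\Lambda(2)<1$. For all small $\ep$ and all $T\le\tau L$ there are $u^*\in\U$ and $\PP^*\in\cP$ such that
\[
J^\PP(u^*)\le J^{\PP^*}(u^*)\le J^{\PP^*}(\mu)\qquad\text{for all }\PP\in\cP,\ \mu\in\cR .
\]
In particular $\uV=V_2=V$.
\item[(ii)] Let $\tau\Lambda(2)>1$. For all small $\ep$,
\begin{align}
V-\uV\ \ge\ V-V_2&\ge\ep^{\kappa(\tau)+\eta}&&\text{for all }T\ge\tau L,\label{low}\\
V-\uV&\le\ep^{\kappa(\tau)-\eta}&&\text{for all }T\le\tau L.\label{up}
\end{align}
\item[(iii)] Assume also (H4). There is $\tau$ such that, for all small $\ep$ and all $T\ge\tau L$,
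\[
T\ep^{\kappa_\infty+\eta}\le V-\uV\le T\ep^{\kappa_\infty-\eta}.
\]
\end{itemize}
\end{theorem}

An optimal control exists in all three cases, by Lemma \ref{verif} below. When \eqref{low} holds, it is not optimal under any of its own worst-case priors.

We first solve the robust problem, with estimates which are uniform in $T$. Proposition \ref{oneprior} then bounds what the controller can gain under a worst-case prior, and Proposition \ref{onecoin} shows what she gains with a coin.

\begin{lemma}\label{pde}
For small $\ep$ and every $T$, the equation
\[
\partial_tv+G(D^2v)+b\cdot\nabla v-\tfrac12|\nabla v|^2+f=0,\qquad v(T,\cdot)=h,
\]
has a solution $v\in C^{1,2}([0,T]\times\TT^d)$ such that $\bar v:=v-v^0$ satisfies $|\nabla\bar v|+|D^2\bar v|\le C\ep$.
\end{lemma}

\begin{proof}
Put $\beta^0=b-\nabla v^0$. We have to solve
\begin{equation}\label{lin}
\partial_t\bar v+\tfrac12\Delta\bar v+\beta^0\cdot\nabla\bar v=F,\qquad\bar v(T,\cdot)=0,
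\end{equation}
with $F=\frac12|\nabla\bar v|^2-\frac\ep2|D^2v^0+D^2\bar v|$. Let $\|\cdot\|_*$ be the parabolic H\"older norm of exponent $\frac12$. By \eqref{turnpike} and the equation for $v^0$, the norms $\|\beta^0\|_*$ and $\|D^2v^0\|_*$ are bounded uniformly in $T$.

First regard $F$ as given. The diffusion with drift $\beta^0$ on $\TT^d$ satisfies Doeblin's condition on unit time intervals, uniformly in time. Its transition operators therefore contract oscillations exponentially, and $\operatorname{osc}\bar v(t,\cdot)\le C\|F\|_\infty$. So on each time slab of length two, $\bar v$ is within $C\|F\|_\infty$ of a constant. The Schauder estimates \cite{Krylov} on these slabs give
\[
\|\nabla\bar v\|_*+\|D^2\bar v\|_*\le C\|F\|_* .
\]
Consequently the map $F\mapsto\frac12|\nabla\bar v|^2-\frac\ep2|D^2v^0+D^2\bar v|$ sends $\{\|F\|_*\le C_1\ep\}$ into itself, if $C_1$ is large and $\ep$ is small. This set is convex and compact for the uniform norm, and the map is continuous on it by interpolation. Schauder's fixed point theorem applies.
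\end{proof}

Together with \eqref{turnpike}, this shows that for every $\rho>0$ there is $T_1$ such that, for small $\ep$,
\begin{equation}\label{close}
\ep+\|\nabla v^0(t,\cdot)-\nabla\psi\|_{C^1}+\|\nabla\bar v(t,\cdot)\|_{C^1}\le\rho\qquad\text{for }t\le T-T_1 .
\end{equation}

Replacing a relaxed control by its barycentre does not change the state and does not increase the cost. Fix a prior, and let $u$ be any bounded progressive $\R^d$-valued process, with state $X$. It\^o's formula for $v$ and for $v^0$ gives
\begin{align}
J^\PP(u)&=v(0,x_0)+\E\int_0^T\Big[\tfrac12|u_t+\nabla v|^2-\tfrac\ep2\big(|D^2v|-\alpha_t:D^2v\big)\Big]dt,\label{id1}\\
J^\PP(u)&=v^0(0,x_0)+\E\int_0^T\Big[\tfrac12|u_t+\nabla v^0|^2+\ep g_t(X_t)\Big]dt,\label{id0}
\end{align}
where the derivatives are evaluated at $(t,X_t)$ and $g_t(x)=\frac12\alpha_t:D^2v^0(t,x)$. Note that $|D^2v|-\alpha_t:D^2v\ge0$, and that $g_t$ is periodic and bounded in $C^2$.

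Let $X^*$ solve $dX^*=(b-\nabla v)(t,X^*)dt+dB$ with $X_0^*=x_0$, and put $u^*_t=-\nabla v(t,X_t^*)$. For small $\ep$ this control takes values in $U$.

\begin{lemma}\label{verif}
We have $V=v(0,x_0)=\sup_\PP J^\PP(u^*)$, and the supremum is attained at some $\PP^*\in\cP$.
\end{lemma}

\begin{proof}
By \eqref{id1}, $J^\PP(u^*)\le v(0,x_0)$ for all $\PP$. Conversely, let $u\in\U$ have state $X$, and let $A_t=D^2v(t,X_t)$. Given a partition $(t_j)$ of $[0,T]$, we construct step by step a prior under which $\alpha_t=A_{t_j}/|A_{t_j}|$ on $[t_j,t_{j+1})$, with $0/0=0$. This is possible because $X_{t_j}=\lim_{t\uparrow t_j}X_t$ agrees with an $\F^B_{t_j}$-measurable variable outside a polar set and a null set in $\F^B_{t_j}$. Both sets remain null when the prior is changed after $t_j$.

Under this prior $|A_t|-\alpha_t:A_t\le2|A_t-A_{t_j}|$ on $[t_j,t_{j+1})$. Since $D^2v$ is uniformly continuous, the expectation of the right side tends to $0$ with the mesh. So \eqref{id1} gives $\sup_\PP J^\PP(u)\ge v(0,x_0)$, and the same bound follows for relaxed controls.

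Finally, the cost of $u^*$ is a bounded continuous function on $\Omega$, and $\cP$ is weakly compact.
\end{proof}

\begin{proposition}\label{oneprior}
Let $p\in(0,2]$ and $\eta>0$. For small $\ep$, every $T$ and every $\mu\in\cR$, there is $S\ge0$ such that
\begin{equation}\label{key}
J^{\PP^*}(\mu)-V\ge\tfrac12S^2-C\ep\,e^{(\Lambda^+(p)+2\eta)T}S^p .
\end{equation}
If (H4) holds and $p<p_*$, the exponential may be replaced by $(1+T)^{1-p/2}$.
\end{proposition}

\begin{proof}
We work under $\PP^*$ and may assume that $\mu=u$ is strict, with state $X$. Put
\[
w_t=u^*_t+\nabla v^0(t,X^*_t)=-\nabla\bar v(t,X_t^*),\qquad \zeta_t=u_t+\nabla v^0(t,X_t)-w_t,
\]
and let $Z=X-X^*$ and $S^2=\E\int_0^T|\zeta_t|^2dt$. Then $|w|\le C\ep$, $|\zeta|\le C$ and $\E\int_0^T|\zeta_t|^pdt\le T^{1-p/2}S^p$.

Consider the system \eqref{pert} with $\widetilde\beta=\beta^0(t,x)+w_t$, and its flow $\Psi$. The process $X^*$ solves this system, and $X$ solves it with the additional drift $\zeta$. By \eqref{close}, the system is as close as Proposition \ref{robust} requires, except on a final interval of bounded length. By \eqref{id0} and Lemma \ref{verif},
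\begin{equation}\label{diff}
J^{\PP^*}(u)-V=\tfrac12S^2+\E\int_0^T\big[w_t\cdot\zeta_t+\ep\big(g_t(X_t)-g_t(X_t^*)\big)\big]dt .
\end{equation}

\emph{The case $p\le1$.} Take $n,N,q$ from Proposition \ref{robust}(b). The absolute value of the integrand in \eqref{diff} is at most $C\ep(|\zeta_t|^p+N(Z_t))$. Cut $[0,T]$ into blocks $I_j=[jn,(j+1)n]\cap[0,T]$ and put
\[
a_j=\E N(Z_{jn}),\qquad s_j=\Big(\E\int_{I_j}|\zeta_t|^2dt\Big)^{p/2}.
\]
For $t\in I_j$, Gronwall's inequality gives $|X_t-\Psi_{jn,t}(X_{jn})|\le C\int_{I_j}|\zeta|$. Since $N$ is subadditive, we get $\E N(Z_t)\le C(a_j+s_j)$ on every block. For all but a bounded number of final blocks we also get $a_{j+1}\le qa_j+Cs_j$. As $a_0=0$ and $\sum_js_j\le C(1+T)^{1-p/2}S^p$, it follows that
\[
\E\int_0^TN(Z_t)\,dt\le C\Big(\sum_{0\le j\le T/n}q^j\Big)(1+T)^{1-p/2}S^p .
\]
This proves \eqref{key}. With $q<1$ it proves the last assertion.

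\emph{The case $1<p\le2$.} We first show that the linear term in \eqref{diff} vanishes, which is a first order condition of the type found in \cite{HJ}. For $\delta\in\R$ let $X^\delta$ solve the system with the additional drift $\delta\zeta$. It is the state of $u^\delta=w+\delta\zeta-\nabla v^0(t,X^\delta)$. The derivative $Y$ of $X^\delta$ at $\delta=0$ solves
\[
\dot Y_t=D\beta^0(t,X^*_t)Y_t+\zeta_t,\qquad Y_0=0 .
\]
By \eqref{id1}, for fixed $T$ and $\delta\to0$,
\[
J^{\PP^*}(u^\delta)-V\le\tfrac12\E\int_0^T|\delta\zeta_t+\nabla\bar v(t,X_t^\delta)-\nabla\bar v(t,X^*_t)|^2dt=O(\delta^2).
\]
The left side vanishes at $\delta=0$ and is differentiable by \eqref{id0}. So its derivative at $0$ vanishes, that is,
\[
\E\int_0^T\big[w_t\cdot\zeta_t+\ep\nabla g_t(X_t^*)\cdot Y_t\big]dt=0 .
\]
The first order Taylor remainders of $g_t$ and $\beta^0$ between $X^*_t$ and $X_t$ are at most $C\min(|Z_t|,|Z_t|^2)\le C|Z_t|^p$. Hence \eqref{diff} gives
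\begin{equation}\label{second}
J^{\PP^*}(u)-V\ge\tfrac12S^2-C\ep\,\E\int_0^T\big(|Z_t|^p+|Z_t-Y_t|\big)dt .
\end{equation}
The nonlinear (Alekseev--Gr\"obner) and the linear variation of constants formulas give, path by path,
\[
Z_t=\int_0^tD\Psi_{s,t}(X_s)\zeta_s\,ds,\qquad|Z_t-Y_t|\le C\int_0^t\|D\Psi_{s,t}(X_s^*)\|\,|Z_s|^pds .
\]
Put $\lambda=\Lambda(p)+\eta>0$. Iterating Proposition \ref{robust}(a), we obtain $\E[\|D\Psi_{s,t}(y)\|^p\mid\F_s]\le Ce^{\lambda(t-s)}$ for every $\F_s$-measurable $y$. By Jensen's inequality the first moment obeys the same bound. Therefore
\begin{align*}
\E|Z_t|^p&\le CT^{p-1}\int_0^te^{\lambda(t-s)}\E|\zeta_s|^pds,\\
\E|Z_t-Y_t|&\le C\int_0^te^{\lambda(t-s)}\E|Z_s|^pds\le CT^p\int_0^te^{\lambda(t-s)}\E|\zeta_s|^pds .
\end{align*}
Insert these bounds in \eqref{second} and absorb the powers of $T$ in $Ce^{\eta T}$.
\end{proof}

We turn to the gain from a coin. For symmetric matrices put
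\[
\Theta(A,A')=|A|+|A'|-|A+A'|\ge0 .
\]
This measures the loss from using one volatility at two points. Indeed, if $|\alpha|\le1$, then
\begin{equation}\label{defect}
(|A|-\alpha:A)+(|A'|-\alpha:A')\ge\Theta(A,A').
\end{equation}

\begin{lemma}\label{detect}
There is $r_0>0$ such that the continuous function
\[
H(x,\xi)=\bE\int_0^1\Theta\big(D^2\psi(\varphi_t(x)),D^2\psi(\varphi_t(x+\xi))\big)dt
\]
is positive for all $x$ and all $0<|\xi|\le r_0$.
\end{lemma}

\begin{proof}
We claim that for every small $\xi\neq0$ there is $z$ with $\Theta(D^2\psi(z),D^2\psi(z+\xi))>0$. Suppose that this fails along a sequence $\xi_j\to0$ with $\xi_j/|\xi_j|\to\theta$. By (H3) and Baire's theorem, for a dense set of $z$ we have $D^2\psi(z+m\xi_j)\ne0$ for all $j$ and all integers $m\ge0$. By the equality case of the triangle inequality, all these matrices are positive multiples of $D^2\psi(z)$. Letting $j\to\infty$ with $m|\xi_j|\to t$, and using density, we get
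\[
\partial_\theta^2\psi(z)\,\partial^2_\theta\psi(z+t\theta)\ge0\qquad\text{for all }z\text{ and all }t\ge0 .
\]
So $\psi$ is convex or concave on each line of direction $\theta$. Being bounded, it is constant on these lines, which contradicts (H3).

For each $t>0$, the point $\varphi_t(x)$ lies in any given neighbourhood of $z$ with positive probability. Moreover $|\varphi_t(x+\xi)-\varphi_t(x)-\xi|\le2t\sup|\beta|$. So the integrand in $H$ has positive expectation for all small $t>0$.
\end{proof}

Let a strict control be given up to time $s$, and let $\delta>0$. Its \emph{plain continuation} uses the feedback $-\nabla v$ after $s$, and we call its state $X$. Its \emph{pushed continuation} has the state $X'_t=X_t+\delta(t-s)e_1$ on $[s,s+1]$ and uses the feedback $-\nabla v$ after $s+1$. On $[s,s+1]$ the pushed control is $-\nabla v(t,X'_t)+\zeta_t$, where
\[
\zeta_t=\delta e_1+(b-\nabla v)(t,X_t)-(b-\nabla v)(t,X'_t),\qquad|\zeta_t|\le C\delta .
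\]
Both continuations are defined without reference to a prior, and both take values in $U$ if $\ep$ and $\delta$ are small. By the \emph{contribution} of a time interval we mean the corresponding part of the expected integral in \eqref{id1}.

\begin{proposition}\label{onecoin}
Let $\tau\Lambda(2)>1$ and $k>\kappa(\tau)$. There are $\tau'\in(0,\tau)$, $T_1$ and $\delta=\delta(\ep)\to0$ with the following property for small $\ep$. If $[s,s+\tau'L+2]\subset[0,T-T_1]$, then under every prior the average of the contributions of this interval for the plain and the pushed continuation is at most $-\ep^k$.
\end{proposition}

\begin{proof}
\emph{Step 1: the rate of separation.} To each $n\ge1$ and $R>0$ with $\pi_n(R)>0$ associate the pair $(\lambda,\iota)$ defined by
\[
c_0R=e^{(n+1)\lambda},\qquad c_0\pi_n(R)=e^{-(n+1)\iota}.
\]
Note that $\iota>0$. Let $\mathcal C$ be the convex hull of these pairs and of $(0,0)$. We claim that
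\begin{equation}\label{legendre}
\sup_{(\lambda,\iota)\in\mathcal C}(p\lambda-\iota)\ge\Lambda^+(p),\qquad0\le p\le2 .
\end{equation}
Indeed, let $p>0$. Since $e^{-Kn}\le\|D\varphi_n\|\le e^{Kn}$, the lower bound in \eqref{twosided} gives
\[
ce^{n\Lambda(p)}\le\sum_{j\in\Z,\ |j|\le Kn+1}e^{p(j+1)}\pi_n(e^j).
\]
The largest term yields a pair with $p\lambda-\iota\ge\Lambda(p)-O(\frac{\log n}n)$. Together with the pair $(0,0)$, this proves \eqref{legendre}.

Next we claim that some $(\lambda,\iota)\in\mathcal C$ satisfies
\begin{equation}\label{choice}
1+\tau\iota<k,\qquad1+\tau\iota<2\tau\lambda .
\end{equation}
Otherwise the convex set $\{(1+\tau\iota-k,\,1+\tau\iota-2\tau\lambda):(\lambda,\iota)\in\mathcal C\}$ misses the open negative quadrant. It is then separated from that quadrant by a line through $0$ with normal $(1-\frac p2,\frac p2)$, for some $p\in[0,2]$. This means that $1-\tau(p\lambda-\iota)\ge(1-\frac p2)k$ on $\mathcal C$. By \eqref{legendre},
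\[
1-\tau\Lambda^+(p)\ge(1-\tfrac p2)k .
\]
For $p=2$ this contradicts $\tau\Lambda(2)>1$, and for $p<2$ it contradicts $k>\kappa(\tau)$.

Fix such a pair, and fix $\tau'\in(0,\tau)$ for which \eqref{choice} still holds with $\tau'$ in place of $\tau$. Note that $\lambda>0$. Write $(\lambda,\iota)=\sum_j\omega_j(\lambda_j,\iota_j)$ as a finite sum with $\omega_j\ge0$ and $\sum\omega_j\le1$, where $(\lambda_j,\iota_j)$ comes from $(n_j,R_j)$.

\emph{Step 2: the constants.} After time $s+1$, both $X$ and $X'$ solve \eqref{pert} with $\widetilde\beta=b-\nabla v$. Let $Z=X'-X$. Choose $r$ so small that Proposition \ref{robust}(c) applies to each $(n_j,R_j)$ and that $re^{(K+1)(n_j+1)}\le r_0$ for each $j$.

By Lemma \ref{detect}, $H$ is bounded below by a positive constant on $\{r\le|\xi|\le r_0\}$. Choose $\rho\le r$ small, and then $T_1$ as in \eqref{close}. Apply \eqref{compare} with radius $0$ to $X$ and to $X'$. Since $\Theta$ and $D^2\psi$ are Lipschitz, we obtain, for $s+1\le t\le T-T_1-1$,
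\begin{equation}\label{gain}
\E\Big[\int_t^{t+1}\Theta\big(D^2v(t',X_{t'}),D^2v(t',X'_{t'})\big)dt'\ \Big|\ \F_t\Big]\ge H(X_t,Z_t)-C\rho\ge c
\end{equation}
on the event $\{r\le|Z_t|\le r_0\}$.

\emph{Step 3: the separation.} Starting at time $s+1$, place consecutively $\lfloor\omega_j\tau'L/(n_j+1)\rfloor$ blocks of length $n_j+1$, for each $j$. Their total length is at most $\tau'L$. The product of the factors $c_0R_j$ over all blocks is at least $c_2\ep^{-\tau'\lambda}$, for a constant $c_2>0$. The product of the numbers $c_0\pi_{n_j}(R_j)$ is at least $\ep^{\tau'\iota}$. Take
\[
\delta=(r/c_2)\,\ep^{\tau'\lambda},
\]
so that $|Z_{s+1}|=\delta<r$ for small $\ep$. Let $\sigma$ be the first endpoint of a block at which $|Z|\ge r$, with $\sigma=\infty$ if there is none.

Call a block of type $j$ successful if $\sigma$ has occurred by its beginning, or if $|Z|$ is multiplied by at least $c_0R_j$ across it. By Proposition \ref{robust}(c), this has conditional probability at least $c_0\pi_{n_j}(R_j)$ given the past. If all blocks are successful, then $\sigma<\infty$ by the choice of $\delta$. Hence $\PP(\sigma<\infty)\ge\ep^{\tau'\iota}$ for every $\PP\in\cP$. On this event $r\le|Z_\sigma|\le r_0$, by the choice of $r$.

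Apply \eqref{gain} at each of the finitely many values of $\sigma$, and use \eqref{defect}. The average of the two contributions is at most
\[
C\delta^2-c\,\ep\,\PP(\sigma<\infty)\le C\ep^{2\tau'\lambda}-c\,\ep^{1+\tau'\iota}.
\]
By \eqref{choice} for $\tau'$, this is at most $-\ep^k$ for small $\ep$.
\end{proof}

{\bf Proof of Theorem \ref{main}.}
(i) The first inequality is Lemma \ref{verif}. For the second, apply Proposition \ref{oneprior} with $p=2$ and with $\eta'$ in place of $\eta$, where $\tau(\Lambda(2)+2\eta')<1$. For $T\le\tau L$ the factor $C\ep e^{(\Lambda(2)+2\eta')T}$ tends to $0$ with $\ep$, uniformly in $T$. So $J^{\PP^*}(\mu)\ge V=J^{\PP^*}(u^*)$ for all $\mu\in\cR$.

\medskip
(ii) Apply Proposition \ref{onecoin} with $s=0$ and $k=\kappa(\tau)+\eta$. For small $\ep$ and $T\ge\tau L$ we have $\tau'L+2\le T-T_1$. The plain continuation is $u^*$, and we call the pushed one $u'$. After time $\tau'L+2$ both use the feedback $-\nabla v$, so their remaining contributions are nonpositive. By \eqref{id1},
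\[
\tfrac12\big(J^\PP(u^*)+J^\PP(u')\big)\le V-\ep^k\qquad\text{for all }\PP\in\cP .
\]
This proves \eqref{low}.

For $0<p<2$, minimize the right side of \eqref{key} over $S$. Since $\uV\ge\inf_\mu J^{\PP^*}(\mu)$, we get, for any fixed $\eta'>0$, small $\ep$ and $T\le\tau L$,
\[
V-\uV\le C\big(\ep e^{(\Lambda^+(p)+2\eta')T}\big)^{\frac2{2-p}}\le C\ep^{\frac{2(1-\tau\Lambda^+(p)-2\tau\eta')}{2-p}} .
\]
Choose $p\in(0,2)$ which nearly attains the supremum in \eqref{kappa}, and then $\eta'$ small. This proves \eqref{up}.

\medskip
(iii) Choose $\tau$ with $\tau\Lambda(2)>1$ and $\kappa(\tau)<k:=\kappa_\infty+\eta/2$. Take $\tau'$ and $T_1$ from Proposition \ref{onecoin}. For small $\ep$ and $T\ge\tau L$, the interval $[0,T-T_1]$ contains $m\ge cT/L$ consecutive intervals of length $\tau'L+2$, starting at $0$. For $\varsigma\in\{0,1\}^m$ let $u^\varsigma$ use, on the $j$-th interval, the plain continuation if $\varsigma_j=0$ and the pushed one if $\varsigma_j=1$. After the last interval it uses the feedback $-\nabla v$.

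The contribution of the $j$-th interval depends only on $\varsigma_1,\dots,\varsigma_j$, and its average over $\varsigma_j$ is at most $-\ep^k$. Hence, for every prior,
\[
\inf_{\mu\in\cR}J^\PP(\mu)\le2^{-m}\sum_\varsigma J^\PP(u^\varsigma)\le V-m\ep^k .
\]
This gives the lower bound, since $c\,\ep^k/L\ge\ep^{\kappa_\infty+\eta}$ for small $\ep$.

If $p_*>0$, the last assertion of Proposition \ref{oneprior} gives $V-\uV\le C(1+T)\ep^{2/(2-p)}$ for each $p\in(0,p_*)$. Taking $p$ close to $p_*$ proves the upper bound.

If $p_*=0$, then $\kappa_\infty=1$. By \eqref{id0}, every control costs at least $v^0(0,x_0)-C\ep T$ under every prior, and the feedback $-\nabla v^0$ costs at most $v^0(0,x_0)+C\ep T$. So $V-\uV\le C\ep T$, which proves the upper bound in this case as well. \qed

\end{document}
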